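# Optimal Pilot and Antenna Densities for Wideband Massive MIMO with Extended Scatterers: A Landau Theorem for Product Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** During training, a wideband massive MIMO channel is observed on the product of a set of pilot subcarriers and a set of antennas. We ask how small the densities $\alpha$ and $\beta$ of these sets can be when the bandwidth and a uniform linear array grow while the paths stay in a fixed delay-angle region. The paths may be off-grid and arbitrarily many.

We construct one deterministic design that is optimal for every open region. If any Kronecker measurement identifies the on-grid channels of the region at densities $(\alpha,\beta)$, even a noiseless one tailored to that region, then our design is stable on its compact subsets at all larger densities.

For a region of area $a$ whose delay and angle sections have measure at most $k_\tau$ and $k_\theta$, it suffices that the three loads $k_\tau/\alpha$, $k_\theta/\beta$, $a/(\alpha\beta)$ are at most one and that two of them sum to at most one. When one load equals one, this condition on the loads is sharp. In particular, product sampling approaches the Landau rate $\alpha\beta=a$ whenever $a\ge4k_\tau k_\theta$. An unknown region of fixed resolution is handled by doubling the three parameters. The noise amplification is independent of the system size, but we do not quantify it.

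**Index Terms:** massive MIMO, channel estimation, training overhead, Kronecker measurements, Landau density, universal sampling.

## I. Introduction

A large array separates propagation paths by angle, so fewer pilots are needed to separate them by delay. Wunder, Stefanatos, Flinth, Roth and Caire [1] made this principle rigorous. They also posed the problem of choosing subcarriers, antennas and user signatures so as to minimize the number $N_p$ of pilots and the number $M_p$ of observed antennas.

Their bounds are sufficient conditions, and they leave open whether their design is optimal. The obstacle is that every observed antenna sees the same pilots, so the sensing matrix is a Kronecker product.

This paper gives an optimal design, with the exact leading constant, for environments whose scatterers occupy a fixed region of the delay-angle plane. There $N_p$ and $M_p$ are proportional to the numbers $N$ of subcarriers and $M$ of antennas, and the problem is to find the constants of proportionality.

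### A. Related Work

The analysis in [1] rests on the hierarchical restricted isometry property of Kronecker products [2]. It requires one of $N_p,M_p$ to scale with the total number of paths. Dasarathy et al. [3] recover a fixed matrix with sparse rows and columns from a sketch with two short random factors. Hügel, Rauhut and Strohmer [4] prove a related result for random arrays. All these bounds lose logarithmic factors, so they guarantee no saving when a fixed fraction of the coefficients is nonzero.

Sharp constants are known without the product constraint. The density of a stable sampling set is at least the measure of the spectrum (Landau [5]). Periodic sampling approaches this bound [6], as do the universal sets of Olevskii and Ulanovskii [7] and the quasicrystals of Matei and Meyer [8]. An unknown spectrum costs a factor of two [9]. These results do not supply product sampling sets for spectra that are not themselves products. Section VI shows that a product of two one-dimensional quasicrystals can fail for spectra of arbitrarily small area.

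Linear independence of columns of a generic Kronecker product is studied in the theory of tensor codes and rigidity [10], [11], [12]. We use two ideas from coding theory:

- the folded Wronskian argument of Guruswami and Kopparty [13];
- the principle of Brakensiek, Chen, Dhar and Zhang [14] that folded Reed–Solomon codes can stand in for generic factors, with subspace inequalities as the intermediary.

One case of our load condition is an asymptotic bipartite relative of the minimum degree conjecture for rigidity in [15]. We know of no earlier universal optimality theorem for product sampling sets.

### B. Contributions

- **An optimal design (Theorem 10).** One nested family of pilot and antenna sets attains, with arbitrarily small excess densities, the whole overhead region of every open delay-angle region. The benchmark includes all signatures and all frequency-flat analog combiners.
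- **A closed-form law (Theorem 11).** Counting dimensions shows that three loads must be at most one. We prove that this suffices when two loads sum to at most one. If one load equals one and the other two sum to more than one, we construct regions, at all sufficiently small densities, for which every Kronecker measurement fails.
- **Estimation guarantees (Theorem 13).** For finite systems and off-grid paths without separation, the mean squared error is $O(\sigma^2+1/N+1/M)$ at noise power $\sigma^2$. The region must be known, or else be of fixed resolution and satisfy the law with doubled parameters.

The constants in the error bounds depend on the region and on the excess densities, and may be very large.

### C. Notation

We write $[N]=\{0,\dots,N-1\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\mathrm ix)$. The fractional part of $x$ is $\{x\}$. For sets, $|\cdot|$ is measure or cardinality. Neighborhoods in $\mathbb T^2$ refer to the maximum metric, and $\|\cdot\|$ is the $\ell^2$ norm. The matrix $\mathbf F_Q=[e(-pq/Q)]_{p,q\in[Q]}$ is the DFT matrix.

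For compact $S\subset\mathbb T^2$, let $PW(S)\subset\ell^2(\mathbb Z^2)$ consist of the sequences
$$H(n,m)=\int_S\widehat H(\tau,\theta)\,e(-n\tau+m\theta)\,d\tau\,d\theta,\qquad \widehat H\in L^2(S).$$

**Definition 1 (Stability).** A set $\Lambda\subset\mathbb Z^2$ is *stable on $S$* if there is $c>0$ such that $\sum_{x\in\Lambda}|H(x)|^2\ge c\|H\|^2$ for all $H\in PW(S)$.

## II. Channel Model and Delay-Angular Region

We use the uplink OFDM model of [1], with a uniform linear array and $U$ users whose normalized delays lie in $[0,1/U)$. User $u$ sends the phase-shift signature $e(-un/U)$ on pilot subcarrier $n$, which moves its delays to $[u/U,(u+1)/U)$. The base station therefore sees the aggregate channel
$$H(n,m)=\sum_p\rho_p\,e(-n\tau_p+m\theta_p)\tag{1}$$
on subcarrier $n$ and antenna $m$. The sum runs over all paths of all active users. It is finite, but we place no bound on its length.

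The pairs $(\tau_p,\theta_p)$ lie in a compact subset of an open set $O\subset\mathbb T^2$, the *region*, which does not change with $N$ and $M$. Such long-term information can be learned over many channel realizations [16]. Section V also treats the case where it is unavailable.

**Definition 2 (Profile and loads).** The *profile* of $O$ is the triple
$$k_\tau=\sup_\theta|\{\tau:(\tau,\theta)\in O\}|,\qquad k_\theta=\sup_\tau|\{\theta:(\tau,\theta)\in O\}|,\qquad a=|O|.$$
The *loads* of a triple $(k_\tau,k_\theta,a)$ at pilot density $\alpha$ and antenna density $\beta$ are
$$\lambda_\tau=\frac{k_\tau}{\alpha},\qquad\lambda_\theta=\frac{k_\theta}{\beta},\qquad\lambda_0=\frac{a}{\alpha\beta}.$$

The numbers $k_\tau N$, $k_\theta M$ and $aNM$ correspond to the hierarchical parameters of [1]: paths per angle, paths per delay of a user, and paths in total.

## III. Overhead Problem Statement

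An on-grid channel is described by a matrix $\mathbf X\in\mathbb C^{N\times M}$ whose entry $(p,q)$ is the gain at $(p/N,q/M)$. We say that $\mathbf X$ is *supported in $S$* if its entries vanish at the grid points outside $S$. For any signatures, pilot subcarriers and frequency-flat combiner, the noiseless observation has the form $\mathbf A\mathbf X\mathbf B^T$. Our benchmark allows all measurements of this form.

**Definition 3 (Overhead region).** A pair $(\alpha,\beta)\in(0,1]^2$ belongs to $\mathcal R(O)$ if the following holds for every compact $S\subset O$ and every $\varepsilon>0$. There are $N,M\ge1/\varepsilon$ and matrices $\mathbf A\in\mathbb C^{N_p\times N}$, $\mathbf B\in\mathbb C^{M_p\times M}$ with
$$N_p\le(\alpha+\varepsilon)N,\qquad M_p\le(\beta+\varepsilon)M,$$
such that $\mathbf X\mapsto\mathbf A\mathbf X\mathbf B^T$ is injective on the matrices supported in $S$.

The factors may depend on $S$, and no robustness is required of them.

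**Lemma 4 (Counting bounds).** If $(\alpha,\beta)\in\mathcal R(O)$, then the three loads of the profile of $O$ are at most one. Moreover, for arcs $I,J$ with $|I|\le\alpha$ and $|J|\le\beta$,
$$\big|O\cap\big((I\times\mathbb T)\cup(\mathbb T\times J)\big)\big|\le\alpha\beta-(\alpha-|I|)(\beta-|J|).\tag{2}$$

*Proof.* Append zero rows so that $N_p=\lfloor(\alpha+\varepsilon)N\rfloor$ and $M_p=\lfloor(\beta+\varepsilon)M\rfloor$. Matrices supported in one column, in one row, or anywhere have images in spaces of dimension at most $N_p$, $M_p$ and $N_pM_p$, respectively.

Let $\mathcal U$ be spanned by the columns of $\mathbf A$ with grid points in $I$, and $\mathcal V$ by those of $\mathbf B$ with grid points in $J$. Matrices supported in the cross in (2) are mapped into $\mathcal U\otimes\mathbb C^{M_p}+\mathbb C^{N_p}\otimes\mathcal V$. This space has dimension
$$N_pM_p-(N_p-\dim\mathcal U)(M_p-\dim\mathcal V),$$
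where $\dim\mathcal U\le|I|N+1$ and $\dim\mathcal V\le|J|M+1$.

Apply these bounds to the grid points of a finite union of closed rectangles in $O$, and let $\varepsilon\to0$. Such unions approximate the relevant areas and section measures from below. ∎

Inequality (2) is a continuous version of the regularity condition for tensor codes [10], [11].

**Problem 5.** Find pilot and antenna sets that do not depend on $O$ and give stable off-grid estimation at densities arbitrarily close to any point of $\mathcal R(O)$. Decide when the three load bounds of Lemma 4 can be attained.

## IV. Design and Analysis of Product Sampling

### A. Replacing One Kronecker Factor

Fix a *pattern* $G\subset[P]^2$, and put $G_i=\{j:(i,j)\in G\}$. In this subsection, the columns of each factor are split into $P$ consecutive blocks of equal width. The two factors may have different widths. The *rate* of a factor is its number of rows divided by its number of columns.

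We say that $(\mathbf A,\mathbf B)$ *resolves* $G$ if $\mathbf X\mapsto\mathbf A\mathbf X\mathbf B^T$ is injective on the block matrices that vanish outside the blocks in $G$.

**Definition 6 (Balance).** Let $\mathbf B$ have $\ell_B$ rows, and let $E_i\subset\mathbb C^{\ell_B}$ be spanned by its columns in the blocks $j\in G_i$. We call $\mathbf B$ *$\alpha$-balanced* for $G$ if these columns are linearly independent for each $i$, and
$$\sum_{i\in[P]}\dim(E_i\cap F)\le\alpha P\dim F\quad\text{for every subspace }F\subset\mathbb C^{\ell_B}.\tag{3}$$

**Lemma 7.** If $(\mathbf A,\mathbf B)$ resolves $G$ and $\mathbf A$ has rate at most $\alpha$, then $\mathbf B$ is $\alpha$-balanced.

*Proof.* Independence follows by taking $\mathbf X$ with one nonzero row. Let $\mathbf A$ have block width $b$, and hence at most $\alpha Pb$ rows. The admissible $\mathbf X$ for which all rows of $\mathbf X\mathbf B^T$ lie in $F$ form a space of dimension $b\sum_i\dim(E_i\cap F)$. It is mapped injectively into the matrices with all rows in $F$, a space of dimension at most $\alpha Pb\dim F$. ∎

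The next lemma is a near converse in which the first factor is a partial DFT matrix. Its proof adapts the argument of [13]. For a primitive $Q$-th root of unity $\omega$, put $\mathbf V(\omega,\ell)=[\omega^{pq}]_{p\in[\ell],\,q\in[Q]}$.

**Lemma 8.** Let $\mathbf B$ be $\alpha$-balanced with $\ell_B$ rows, and let $P$ divide $Q$. If
$$\min\{Q,\ \alpha Q+P\ell_B\}\le\ell\le Q,$$
then $(\mathbf V(\omega,\ell),\mathbf B)$ resolves $G$ for every primitive $Q$-th root $\omega$.

*Proof.* Let $\mathbf X$ be an admissible matrix in the kernel, and let $\mathbf c_q^T$ be row $q$ of $\mathbf X\mathbf B^T$. Then $\mathbf c_q\in E_i$ when $q$ is in block $i$, and
$$\sum_q\omega^{pq}\mathbf c_q=0\qquad(p\in[\ell]).$$
By the independence in Definition 6, it suffices to show that every $\mathbf c_q$ vanishes. This is clear if $\ell=Q$. Otherwise $\ell\ge\alpha Q+P\ell_B$, so $\alpha<1$ and $\ell_B<Q/P$.

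Fourier inversion gives $\mathbf c_q=\mathbf h(\omega^q)$ for a vector polynomial $\mathbf h$ of degree at most $Q-\ell<Q$. Suppose that its coefficients span a space $F$ of dimension $f\ge1$. In any basis of $F$, the coordinates of $\mathbf h$ are linearly independent polynomials. Choose a basis in which their degrees $s_1,\dots,s_f$ are distinct, and set
$$W(z)=\det\big[\mathbf h(z),\mathbf h(\omega z),\dots,\mathbf h(\omega^{f-1}z)\big].$$
The coefficient of $z^{s_1+\dots+s_f}$ is a nonzero multiple of the Vandermonde determinant of the distinct numbers $\omega^{s_1},\dots,\omega^{s_f}$. Hence $W\ne0$, and $\deg W\le f(Q-\ell)$.

Put $t_i=\dim(E_i\cap F)$. If $q,\dots,q+f-1$ all lie in block $i$, then the matrix defining $W$ has rank at most $t_i$ at $z=\omega^q$. So $W$ vanishes there to order at least $f-t_i$. Each block has $Q/P-f+1$ such indices $q$. Counting zeros and using (3),
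$$f(Q-\ell)\ge\Big(\frac QP-f+1\Big)\sum_i(f-t_i)\ge f(1-\alpha)\big(Q-P(f-1)\big).$$
Since $f\le\ell_B$, this gives $\ell<\alpha Q+P\ell_B$, a contradiction. ∎

Both lemmas also hold with the two axes exchanged. Together they replace either factor by a Fourier factor of almost the same rate, provided that its period is much larger than the height of the other factor.

### B. Pilot and Antenna Design

Replacing both factors calls for two periods of very different sizes. For each integer $k\ge1$, fix the following data, none of which depends on the region.

- The periods are $Q_k=4^k$ and $Q_k'=2^k$.
- Let $s_k>0$ be the least singular value among all submatrices of $\mathbf F_{Q_k}\otimes\overline{\mathbf F}_{Q_k'}$ with independent columns. Put $c_k=s_k^2/(Q_kQ_k')$.
- Choose a window $w_k\in PW([-1/k,1/k]^2)$ with $\|w_k\|=1$, and an integer $R_k\ge k$ with
$$\sum_{\|x\|_\infty>R_k}|w_k(x)|^2\le c_k/2.\tag{4}$$

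Let $\Gamma$ be the set of pairs $(\gamma,\gamma')\in\mathbb R^2$ such that, for infinitely many $k$, there are odd integers $g,g'$ with
$$\Big|\gamma-\frac g{Q_k}\Big|<\frac1{Q_kR_k},\qquad\Big|\gamma'-\frac{g'}{Q_k'}\Big|<\frac1{Q_k'R_k}.\tag{5}$$
This set is a countable intersection of dense open sets. It contains $\big(\sum_l4^{-k_l},\sum_l2^{-k_l}\big)$ for every sufficiently rapidly increasing sequence $(k_l)$. Both coordinates of each member are irrational, because $R_k\to\infty$.

**Definition 9 (System design).** Fix $(\gamma,\gamma')\in\Gamma$ and use the signatures of Section II. The pilot subcarriers and the observed antennas are those with indices in
$$\Lambda_\alpha=\{n\in\mathbb Z:\{n\gamma\}<\alpha\},\qquad\Lambda'_\beta=\{m\in\mathbb Z:\{m\gamma'\}<\beta\}.$$

By equidistribution, these sets have densities $\min\{\alpha,1\}$ and $\min\{\beta,1\}$. Each is a one-dimensional quasicrystal of the kind used in [8]. What matters here is the relation between the two slopes.

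### C. Optimality and Overhead Requirements

**Theorem 10 (Universal optimality).** For every open $O\subset\mathbb T^2$ and every $(\alpha_0,\beta_0)\in(0,1]^2$, the following are equivalent.

1. $(\alpha_0,\beta_0)\in\mathcal R(O)$.
2. For all $\alpha>\alpha_0$ and $\beta>\beta_0$, the set $\Lambda_\alpha\times\Lambda'_\beta$ is stable on every compact subset of $O$.

*Proof.* See Appendix A. ∎

Thus none of the following freedoms lowers the required densities:

- adapting the pilots and antennas to the environment;
- using signatures other than phase shifts;
- replacing antenna switches by a frequency-flat combining network, an architectural choice studied in [17];
- assuming on-grid paths or the absence of noise.

They may still improve the noise amplification. We now turn to the shape of $\mathcal R(O)$.

**Theorem 11 (Three-load law).**

1. Let the profile of $O$ be at most a positive triple $(k_\tau,k_\theta,a)$, entry by entry. Suppose that the loads of this triple at $(\alpha,\beta)\in(0,1]^2$ satisfy
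$$\max\{\lambda_\tau,\lambda_\theta,\lambda_0\}\le1,\qquad\min\{\lambda_\tau+\lambda_\theta,\ \lambda_\tau+\lambda_0,\ \lambda_\theta+\lambda_0\}\le1.\tag{6}$$
Then $(\alpha,\beta)\in\mathcal R(O)$.
2. Let $(\lambda_\tau,\lambda_\theta,\lambda_0)\in(0,1]^3$ have one entry equal to one, with the other two summing to more than one. For all sufficiently small $\alpha,\beta>0$, there is a finite disjoint union $O$ of open rectangles, with profile at most $(\lambda_\tau\alpha,\lambda_\theta\beta,\lambda_0\alpha\beta)$, such that $(\alpha,\beta)\notin\mathcal R(O)$.

*Proof.* See Appendix B. ∎

So the loads guarantee that a counting bound can be attained exactly when the other two loads sum to at most one.

**Corollary 12.** Let $O\ne\emptyset$ have profile $(k_\tau,k_\theta,a)$.

1. If $a\ge4k_\tau k_\theta$, the minimum of $\alpha\beta$ over $\mathcal R(O)$ is the Landau rate $a$.
2. If $k_\tau\le\alpha\le1$ and $a/\alpha+k_\theta\le\beta\le1$, then $(\alpha,\beta)\in\mathcal R(O)$.

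*Proof.* For the first claim, take $\alpha=\sqrt{ak_\tau/k_\theta}$ and $\beta=\sqrt{ak_\theta/k_\tau}$. Both are at most one, since $a\le\min\{k_\tau,k_\theta\}$. Then $\lambda_0=1$ and $\lambda_\tau=\lambda_\theta\le1/2$, so (6) holds. Lemma 4 gives the matching lower bound. In the second claim, $\lambda_\tau\le1$ and $\lambda_0+\lambda_\theta\le1$. ∎

The smallest pilot overhead in [1] is obtained by observing every antenna. In the present regime, the least possible pilot density $k_\tau$ already belongs to the overhead region at antenna density $a/k_\tau+k_\theta$, whenever this number is at most one. By Theorem 11, this threshold cannot be lowered in general.

## V. Extension to Finite Systems and Unknown Regions

Suppose now that the base station observes $Y=H+Z$ only on $(\Lambda_\alpha\cap[N])\times(\Lambda'_\beta\cap[M])$. Let $H$ be a random channel of the form (1) with $\mathbb E|H(n,m)|^2\le1$ on $\mathbb Z^2$, and let $\mathbb E|Z(n,m)|^2\le\sigma^2$. No independence is assumed.

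**Theorem 13.** Let $(\alpha_0,\beta_0)\in(0,1]^2$, $\alpha>\alpha_0$ and $\beta>\beta_0$. Assume one of the following.

1. The paths lie in a known compact set $S\subset O$, and $(\alpha_0,\beta_0)\in\mathcal R(O)$.
2. The paths lie in an unknown compact set whose open $\eta$-neighborhood has profile at most $(k_\tau,k_\theta,a)$. These four positive numbers are known, and the loads of $(2k_\tau,2k_\theta,2a)$ at $(\alpha_0,\beta_0)$ satisfy (6).

Then there is an estimator $\widetilde H$ with
$$\frac1{NM}\sum_{n\in[N],\,m\in[M]}\mathbb E\big|\widetilde H(n,m)-H(n,m)\big|^2\le C\Big(\sigma^2+\frac1N+\frac1M\Big).$$
The constant $C$ depends only on the design and on the known data. It does not depend on $N$, $M$, or the number and spacing of the paths.

*Proof.* See Appendix C. ∎

In the first case the estimator is linear least squares. In the second it takes the best of a list of least squares fits. The length of the list is independent of $N$ and $M$, but may be exponential in $\eta^{-2}$.

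**Remark 14.** The doubling cannot be avoided for worst-case channels. Let $O$ be a finite disjoint union of open rectangles, with profile at most $(2k_\tau,2k_\theta,2a)$, that violates a bound of Lemma 4 at $(\alpha,\beta)$. Cut each rectangle into a $2\times2$ checkerboard of open rectangles. The two color classes $O_1,O_2$ have profiles at most $(k_\tau,k_\theta,a)$, and $O_1\cup O_2$ violates the same bound.

Hence there is a compact $S\subset O_1\cup O_2$ on which every sufficiently large Kronecker measurement with these densities has a kernel. Splitting a kernel element by color gives two different channels with the same observation. For small $\eta$, both satisfy the support assumption of the second case. The lower bounds of Lemma 4 and Theorem 11 therefore carry over with doubled parameters.

## VI. An Example

Consider a slanted ridge $O=\{(\tau,\theta):\operatorname{dist}(\tau,\theta)<\delta/2\}$ with $\delta\le1/4$. Its profile is $(\delta,\delta,\delta)$. Every delay and every angle is occupied, so a hierarchical description has no sparsity at its outer level, in either order.

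Nevertheless, Theorem 11 gives $(\sqrt\delta,\sqrt\delta)\in\mathcal R(O)$. For $\delta=0.01$, slightly more than 10% of the subcarriers and 10% of the antennas suffice asymptotically. No Kronecker measurement can work with a product of densities below 1%.

The relation between the slopes is essential. Suppose that both axes use the same irrational slope $\gamma$, and that $\alpha+\beta<1$. Choose a smooth function $\varphi\ne0$ on $\mathbb T$ that vanishes on $[-\beta,\alpha]$. For a suitable $w\in PW([-\delta/8,\delta/8]^2)$, the sequence
$$H(n,m)=\varphi\big((n-m)\gamma\big)\,w(n,m)$$
is nonzero and has its spectrum in a compact subset of $O$. It vanishes at every sampling point. With equal slopes, one therefore needs $\alpha+\beta\ge1$ however thin the ridge is.

## VII. Conclusion

For a fixed delay-angle region, a single deterministic selection of pilots and antennas matches the densities of the best Kronecker measurement. The price of the product structure is governed by three loads. It vanishes under condition (6), and that condition is sharp whenever a counting bound is tight.

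Two questions remain open. When all loads are below one and every two sum to more than one, the design is still optimal, but we have no formula for $\mathcal R(O)$. Also, the proof uses slopes with very good rational approximations and gives no useful numerical stability bound. We do not know whether almost every pair of slopes works, or what noise amplification is achievable at practical array sizes.

## Appendix A: Proof of Theorem 10

A *cell* of resolution $P$ is a closed square $[i/P,(i+1)/P]\times[j/P,(j+1)/P]$. Write $\Lambda=\Lambda_\alpha\times\Lambda'_\beta$.

**From 1 to 2.** Fix a compact $S\subset O$, and $\varepsilon>0$ with $\alpha_0+3\varepsilon\le\alpha$ and $\beta_0+3\varepsilon\le\beta$. Choose $\eta>0$ and a power of two $P$ such that all cells meeting $S+[-\eta,\eta]^2$ lie in $O$. Let $G$ be the pattern of these cells and $S_G$ their union.

*Step 1: Fourier factors.* Apply Definition 3 to $S_G$ with a sufficiently small tolerance. From each half-open arc $[i/P,(i+1)/P)$, keep $\lfloor N/P\rfloor$ columns of the first factor and $\lfloor M/P\rfloor$ columns of the second. This gives a pair $(\mathbf A,\mathbf B)$ that resolves $G$, with rates at most $\alpha_0+\varepsilon$ and $\beta_0+\varepsilon$. Let $\ell_A$ be the number of rows of $\mathbf A$.

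Take $k$ satisfying (5), and write $Q=4^k$, $Q'=2^k$. We may choose $k$ so large that
$$P\mid Q',\qquad 1/k\le\eta,\qquad\max\{3,P\ell_A\}\le\varepsilon Q',\qquad PQ'\le\varepsilon Q.$$
Put
$$\ell=\min\{Q,\lceil(\alpha_0+2\varepsilon)Q\rceil\},\qquad\ell'=\min\{Q',\lceil(\beta_0+2\varepsilon)Q'\rceil\}.$$

Let $\omega,\omega'$ be any primitive roots of unity of orders $Q,Q'$. By Lemmas 7 and 8 with the axes exchanged, $(\mathbf A,\mathbf V(\omega',\ell'))$ resolves $G$. By Lemma 7, $\mathbf V(\omega',\ell')$ is then $(\alpha_0+\varepsilon)$-balanced. Since $P\ell'\le\varepsilon Q$, Lemma 8 shows that
$$\big(\mathbf V(\omega,\ell),\mathbf V(\omega',\ell')\big)\text{ resolves }G.\tag{7}$$

*Step 2: Periodic sampling.* For integers $s,s'$, define
$$\Pi_s=\{n:gn\in s+[\ell]\pmod Q\},\qquad\Pi'_{s'}=\{m:g'm\in s'+[\ell']\pmod{Q'}\}.$$
We claim that
$$\sum_{x\in\Pi_s\times\Pi'_{s'}}|H(x)|^2\ge c_k\|H\|^2\qquad\text{for all }H\in PW(S_G).\tag{8}$$

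For $(\xi,\xi')$ in $D=(0,1/Q)\times(0,1/Q')$, form the matrix
$$\mathbf X(\xi,\xi')=\big[\widehat H(\xi+q/Q,\ \xi'+q'/Q')\big]_{q\in[Q],\,q'\in[Q']}.$$
For almost every $(\xi,\xi')$, it vanishes outside the blocks in $G$. Parseval's identity on $D$ gives, for $n\in[Q]$ and $m\in[Q']$,
$$\sum_{t,t'\in\mathbb Z}|H(n+Qt,m+Q't')|^2=\frac1{QQ'}\int_D\Big|\big[\mathbf F_Q\,\mathbf X(\xi,\xi')\,\overline{\mathbf F}_{Q'}^{\,T}\big]_{n,m}\Big|^2d\xi\,d\xi'.$$

Let $\bar g$ be the inverse of the odd number $g$ modulo $Q$, and let $\omega=e(-\bar g/Q)$. The rows of $\mathbf F_Q$ indexed by $\Pi_s\cap[Q]$ form the matrix $[\omega^{(s+p)q}]_{p\in[\ell],\,q\in[Q]}$. This is $\mathbf V(\omega,\ell)$ up to nonzero column scalings. The same holds on the second axis.

By (7), the corresponding submatrix of $\mathbf F_Q\otimes\overline{\mathbf F}_{Q'}$, restricted to the blocks in $G$, has independent columns. Its least singular value is therefore at least $s_k$. Sum the identity over the selected residues, and use $\int_D\|\mathbf X\|^2=\|H\|^2$, to obtain (8).

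*Step 3: The design is locally periodic.* Fix $t=(n_0,m_0)\in\mathbb Z^2$ and put $\zeta=\gamma-g/Q$. Choose $s$ with $s/Q+n_0\zeta\in[1/Q,2/Q)$. If $n\in\Pi_s$ and $|n-n_0|\le R_k$, then by (5),
$$n\gamma=\frac{gn}Q+n_0\zeta+(n-n_0)\zeta\in\Big(0,\frac{\ell+2}Q\Big)\pmod 1.$$
Since $(\ell+2)/Q\le\alpha$, it follows that $n\in\Lambda_\alpha$. The second axis is treated in the same way. Thus, within distance $R_k$ of $t$, the set $\Lambda$ contains all points of some $\Pi_s\times\Pi'_{s'}$.

*Step 4: Averaging.* Let $H\in PW(S)$. Then $w_k(\cdot-t)H\in PW(S_G)$, so (8) and Step 3 give
$$c_k\sum_x|w_k(x-t)H(x)|^2\le\sum_{x\in\Lambda}|w_k(x-t)H(x)|^2+\sum_{\|x-t\|_\infty>R_k}|w_k(x-t)H(x)|^2.$$
Sum over $t\in\mathbb Z^2$ and use (4). This yields $\sum_{x\in\Lambda}|H(x)|^2\ge(c_k/2)\|H\|^2$.

**From 2 to 1.** Fix a compact $S\subset O$ and $\varepsilon>0$. Take $\alpha=\alpha_0+\varepsilon/2$ and $\beta=\beta_0+\varepsilon/2$. Choose $\eta>0$ with $S+[-\eta,\eta]^2\subset O$, and let $c$ be a stability constant of $\Lambda$ on this set. Choose $w\in PW([-\eta,\eta]^2)$ of norm one, and $R$ such that its energy outside $[-R,R]^2$ is at most $c/2$.

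Let $H$ be an on-grid channel supported in $S$. It has periods $N$ and $M$. Suppose that it vanishes on the product set $\Lambda\cap([-R,N+R]\times[-R,M+R])$. For $t\in[N]\times[M]$, stability applied to $w(\cdot-t)H$ gives
$$c\sum_x|w(x)|^2|H(x+t)|^2\le\sum_{\|x\|_\infty>R}|w(x)|^2|H(x+t)|^2.$$
Summing over these $t$, the energy $\mathcal E$ of one period satisfies $c\,\mathcal E\le c\,\mathcal E/2$. Hence $H=0$.

This product set is therefore an injective Kronecker measurement. For large $N$ and $M$, its factors have at most $(\alpha_0+\varepsilon)N$ and $(\beta_0+\varepsilon)M$ rows. ∎

## Appendix B: Proof of Theorem 11

### Sufficiency

Definition 3 is symmetric in the two axes. We may therefore assume that $\lambda_\tau+\lambda_\theta\le1$ or $\lambda_\tau+\lambda_0\le1$.

Fix a compact $S\subset O$ and $\varepsilon>0$. Choose $P\ge1/\varepsilon$ such that all cells meeting $S$ lie in $O$, and let $G$ be their pattern. Put
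$$\mu=\alpha P,\qquad\nu=\lceil\beta P\rceil,\qquad d_i=|G_i|,\qquad L=\sum_id_i.$$
The profile bounds give
$$d_i\le\lambda_\theta\nu,\qquad|\{i:j\in G_i\}|\le\lambda_\tau\mu\ \ \text{for each }j,\qquad L\le\lambda_0\mu\nu.\tag{9}$$

Let $\mathbf B=[\mathbf v_0,\dots,\mathbf v_{P-1}]\in\mathbb C^{\nu\times P}$ have entries that are algebraically independent over $\mathbb Q$. We show that $\mathbf B$, with blocks of width one, is $\alpha$-balanced. Lemma 8 with a large multiple $Q$ of $P$ then supplies the measurement required in Definition 3, with $N=Q$ and $M=P$.

Since $d_i\le\nu$, the vectors $\mathbf v_j$ with $j\in G_i$ are independent. Fix a subspace $F\subset\mathbb C^\nu$, and write
$$f=\dim F,\qquad r=\nu-f,\qquad t_i=\dim(E_i\cap F),\qquad T=\sum_it_i.$$
We must prove that $T\le\mu f$. For $r=0$ this is the inequality $L\le\mu\nu$, so assume $r\ge1$.

*Step 1: Counting parameters.* After permuting coordinates, $F$ is the kernel of $[\mathbf I_r\ \ \mathbf Z]$ for some $\mathbf Z\in\mathbb C^{r\times f}$. Split $\mathbf v_j=(\mathbf v_j',\mathbf v_j'')$ accordingly, and put $\mathbf y_j=\mathbf v_j'+\mathbf Z\mathbf v_j''\in\mathbb C^r$.

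The $P\nu$ entries of $\mathbf B$ lie in the field generated by the entries of $\mathbf Z$, the $\mathbf v_j''$ and the $\mathbf y_j$. Hence $\mathbb Q(\mathbf y_0,\dots,\mathbf y_{P-1})$ has transcendence degree at least $Pr-rf$.

Let $r-\Delta_j$ be the increase in transcendence degree when $\mathbf y_j$ is adjoined to $\mathbb Q(\mathbf y_0,\dots,\mathbf y_{j-1})$. Then
$$\Delta_j\ge0,\qquad\sum_j\Delta_j\le rf.$$

The vectors $\mathbf y_j$ with $j\in G_i$ span a space of dimension $d_i-t_i$. So exactly $t_i$ of them lie in the span of their predecessors in $G_i$. Each of these is determined by earlier vectors and at most $d_i-t_i$ scalars, so it has $\Delta_j\ge r-d_i+t_i$. Summing over $i$ and using (9),
$$\sum_it_i(r-d_i+t_i)\le\sum_i\sum_{j\in G_i}\Delta_j\le\lambda_\tau\mu rf.$$
Equivalently,
$$rT\le\lambda_\tau\mu rf+\sum_it_i(d_i-t_i).\tag{10}$$

*Step 2: The case $\lambda_\tau+\lambda_0\le1$.* Since $t_i\le f$, the last sum in (10) is at most $f(L-T)$. Therefore
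$$\nu T\le\lambda_\tau\mu rf+fL\le(\lambda_\tau+\lambda_0)\mu\nu f\le\mu\nu f.$$

*Step 3: The case $\lambda_\tau+\lambda_\theta\le1$.* Suppose that $T>\mu f$. Omit the indices with $d_i=0$. By (9) and the Cauchy–Schwarz inequality,
$$\sum_it_i(d_i-t_i)\le\lambda_\theta\nu\sum_i\Big(t_i-\frac{t_i^2}{d_i}\Big)\le\lambda_\theta\nu T\Big(1-\frac TL\Big).$$
Since $L\le\mu\nu$, we have $T/L>f/\nu$. The right side is thus less than $\lambda_\theta rT$. Now (10) gives $rT<(\lambda_\tau+\lambda_\theta)rT\le rT$, a contradiction.

### Sharpness

We first find $x,y\in(0,1]$ with
$$x+y-xy<x\lambda_\theta+y\lambda_\tau\le\lambda_0.\tag{11}$$

- If $\lambda_0=1$, take $x=y=1/(\lambda_\tau+\lambda_\theta)<1$.
- If $\lambda_\theta=1$, take $x\in(1-\lambda_\tau,\lambda_0)$ and $y=\min\{1,(\lambda_0-x)/\lambda_\tau\}$.
- The case $\lambda_\tau=1$ is symmetric.

Put $k_\tau=\lambda_\tau\alpha$ and $k_\theta=\lambda_\theta\beta$. Cut a delay arc $I$ of length $x\alpha$ into $\lceil x/\lambda_\tau\rceil$ equal open arcs $I_l$. Pair each with a new open angle arc $J_l'$ of length $k_\theta$.

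Likewise, cut an angle arc $J$ of length $y\beta$ into $\lceil y/\lambda_\theta\rceil$ equal open arcs $J_l$. Pair each with a new open delay arc $I_l'$ of length $k_\tau$.

For small $\alpha$ and $\beta$, the new arcs can be placed disjointly from one another and from $I$ and $J$. Set
$$O=\bigcup_l(I_l\times J_l')\ \cup\ \bigcup_l(I_l'\times J_l).$$
No two of these rectangles share a delay or an angle, and their sides are at most $k_\tau$ and $k_\theta$. Their total area is $\alpha\beta(x\lambda_\theta+y\lambda_\tau)\le\lambda_0\alpha\beta$. So the profile is as required.

The whole of $O$ lies in $(I\times\mathbb T)\cup(\mathbb T\times J)$. If $(\alpha,\beta)$ belonged to $\mathcal R(O)$, then (2) would bound its area by $\alpha\beta(x+y-xy)$. This contradicts (11). ∎

## Appendix C: Proof of Theorem 13

Write $\Lambda=\Lambda_\alpha\times\Lambda'_\beta$. We first find $\eta'>0$ and a finite list of compact sets $S_l$, known to the receiver, with two properties:

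- the closed $\eta'$-neighborhood of the paths lies in some $S_l$;
- $\Lambda$ is stable on every union $S_l\cup S_{l'}$, with a common constant $c$.

In the first case, take the single set $S+[-\eta',\eta']^2$, with $\eta'$ so small that it lies in $O$. Theorem 10 gives stability.

In the second case, take $\eta'=\eta/2$ and $P>4/\eta$. For each admissible support $S$, form the union of the cells that meet $S+[-\eta',\eta']^2$. Only finitely many sets arise. Each lies in an open set of profile at most $(k_\tau,k_\theta,a)$, so the union of any two lies in an open set of at most twice that profile. Theorems 11 and 10 give stability.

Next, choose a sequence $\phi$ on $\mathbb Z$ whose Fourier transform is smooth and supported in $[-\eta',\eta']$, with $\sum_n\phi(n)=1$. Put $\chi_N=\mathbf 1_{[N]}*\phi$. Then
$$\|\chi_N-\mathbf 1_{[N]}\|\le2\sum_n|n\,\phi(n)|,$$
which is finite and independent of $N$. Hence $\chi=\chi_N\otimes\chi_M$ and the indicator $\mathbf 1$ of $[N]\times[M]$ satisfy $\|\chi-\mathbf 1\|^2\le C_1(N+M)$. It follows that
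$$\mathbb E\|(\chi-\mathbf 1)H\|^2\le C_1(N+M).\tag{12}$$

The sequence $\chi H$ belongs to some $PW(S_l)$. Extend $Y$ and $Z$ by zero to all of $\Lambda$. Then
$$Y=(\chi H)|_\Lambda+Z',\qquad Z'=\big((\mathbf 1-\chi)H\big)|_\Lambda+Z.$$

Let $\widetilde H$ minimize $\|Y-\widetilde H|_\Lambda\|$ over $\bigcup_lPW(S_l)$. A minimizer exists, because stability makes each sampled space closed. Comparison with $\chi H$ gives $\|(\widetilde H-\chi H)|_\Lambda\|\le2\|Z'\|$. By stability on pairwise unions,
$$\mathbb E\|\widetilde H-\chi H\|^2\le\frac4c\,\mathbb E\|Z'\|^2\le\frac8c\big(C_1(N+M)+NM\sigma^2\big).$$
Combine this with (12), restrict to $[N]\times[M]$, and divide by $NM$. ∎
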